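\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\size}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis (H)}

\begin{document}

\title{A dichotomy for the feasibility of\\ generalized inverse linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an LP with constraints $Ay\le b$ whose right-hand side, and possibly objective function, may be adjusted within a polyhedron. We ask whether a given point can be made optimal (optimistic scenario) or uniquely optimal (pessimistic scenario). Buchheim and Duer proved this problem NP-complete using a specially designed family of constraint matrices. We determine its complexity for every family.

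Let $\nu(A)$ be the largest number of vertices of a dual polyhedron of $A$. If only the right-hand side is adjustable, the optimistic problem can be solved in time $\nu(A)$ times a polynomial. Conversely, for \emph{every} matrix $A$, satisfiability of Boolean circuits with $\log_2\nu(A)$ inputs reduces, with short advice, to instances with exactly this matrix. We prove similar bounds for the other variants. Under a non-uniform form of $\mathrm{FPT}\ne\mathrm{W[P]}$, it follows that a class of matrices is tractable if and only if the number of dual vertices, of bases, or of independent row sets, depending on the variant, is polynomially bounded. The hypothesis is also necessary for this dichotomy. The optimistic results extend to polyhedral target sets, partial target solutions, and bilevel linear programs.
\end{abstract}

\section{Introduction}

An inverse linear program starts from a desired solution and asks for data under which this solution is optimal. Such questions come up when a model is fitted to observed decisions, or when an authority wants to steer the decisions of others. In both situations the constraint matrix is usually dictated by the application. It describes a network or a technology, and only capacities, budgets, or prices can be changed. A hardness proof that designs its own matrix does not tell us whether the matrices at hand are hard. We therefore ask which constraint matrices make inverse linear programming difficult.

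\paragraph{Related literature.}
If only the objective function is adjusted, inverse linear programming is tractable~\cite{AO}. Adjusting the right-hand side can be NP-hard, as G\"uler and Hamacher~\cite{GH} showed for capacities in minimum cost flows. Buchheim and Duer~\cite{BD1} introduced the general feasibility problem studied here. For a single target solution and an LP in natural form, they proved NP-completeness in both scenarios, even with a fixed objective function, and tractability with a fixed right-hand side. For an LP in standard form with all but $\ell$ target variables prescribed, they gave an algorithm that solves $2^\ell$ linear programs. Gr\"une et al.~\cite{Gr} treat partial inverse problems whose forward problem is NP-hard.

The closest finer results concern bilevel linear programs. These are NP-hard~\cite{Je}, even with one upper-level variable~\cite{SC}. In the optimistic scenario they are tractable for a fixed number of lower-level variables~\cite{De}, and a lower-level basis serves as a certificate~\cite{Bu}. Recently, Buchheim and Duer~\cite{BD2} solved the optimistic problem with $m$ lower-level inequalities by means of $O(2^m)$ linear programs. They also proved W[P]-completeness with respect to the number of lower-level variables and W[P]-hardness with respect to the dual dimension. In all these hardness proofs, the reduction chooses the matrix. The type of statement we aim for is modeled on Grohe's theorem for constraint satisfaction~\cite{Gro}, which characterizes the tractable classes of constraint structures.

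\paragraph{Our contribution.}
We replace the NP-hardness theorem of~\cite{BD1} for a target solution by a lower bound that holds for every forward LP. If the LP has $N$ minimal active sets that guarantee (unique) optimality, then the problem can be decided by testing these $N$ sets. We show that circuit satisfiability with $\log_2N$ inputs has a randomized reduction to instances with this very matrix and objective function (Theorem~\ref{thm:fixed}). No structure of the LP is assumed.

This leads to our main result, a dichotomy for arbitrary classes of matrices (Theorem~\ref{thm:dich}). For a fixed objective function, the deciding quantity is the largest number of dual vertices. For an adjustable objective function, it is the number of independent row sets in the optimistic scenario and the number of bases in the pessimistic scenario. A class is tractable exactly if the respective number is polynomially bounded. The algorithms and reductions are unconditional. The dichotomy uses a hypothesis on circuit satisfiability, and we prove that it is equivalent to this hypothesis.

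Our algorithms refine the familiar enumeration of bases, so the main work lies in the lower bounds. Still, they improve two known running times. The factor $2^m$ of~\cite{BD2} drops to $\varphi^m$, where $\varphi\approx1.618$ is the golden ratio, and a smaller base would beat exhaustive search for circuit satisfiability. The factor $2^\ell$ of~\cite{BD1} drops to the number of independent sets of free columns.

\paragraph{Outline.}
Section~\ref{sec:prel} collects definitions and tools. Sections~\ref{sec:rhs} and~\ref{sec:joint} treat a target solution with a fixed and an adjustable objective function, respectively. Section~\ref{sec:classes} proves the dichotomy, and Section~\ref{sec:poly} turns to larger target sets. Section~\ref{sec:concl} gives an overview.

\section{Preliminaries}\label{sec:prel}

We use the model of~\cite{BD1}. The forward problem is the LP in natural form
\begin{equation}
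\min\,\{(Cx+c)^\top y \mid Ay\le Bx+b,\ y\in\R^n\} \tag{LP$_x$}\label{lp}
\end{equation}
with $A\in\Q^{m\times n}$. The parameter $x$ ranges over a polyhedron $X$, and $Y\subseteq\R^n$ is a target polyhedron. Both are given by linear inequalities, and all data are rational. We call $x\in X$ \emph{successful} in the optimistic scenario if some optimal solution of~\eqref{lp} lies in $Y$. In the pessimistic scenario, we require that optimal solutions exist and that all of them lie in $Y$. The problem (InvLFP) asks whether a successful parameter exists, and (InvLFP-S) is the case $Y=\{\bar y\}$.

We write RHS for the restriction $C=0$ and RHS+OF for the general case. Together with the two scenarios, this gives four \emph{variants} of (InvLFP-S). Let $r\coloneqq\rank A\ge1$. In the pessimistic variants we always assume $r=n$, since otherwise no optimal solution is unique. We put $w(x)\coloneqq-(Cx+c)$. The encoding length of $A$ is $\size{A}\ge2$, the notation $O^*$ hides a polynomial in the input length, and $\log$ has base two.

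\paragraph{Matrix notation.}
Let $a_1,\dots,a_m\in\R^n$ be the rows of $A$. For $T\subseteq[m]$, let $A_{(T)}$ be the submatrix with rows in $T$, let $\cone(T)$ be the cone generated by these rows, and let $\chi_T$ be the incidence vector of $T$. The set $T$ is \emph{independent} if its rows are linearly independent, and a \emph{basis} if moreover $|T|=r$. A vector in the row space is \emph{generic} if it is not spanned by fewer than $r$ rows.

Let $\V(A,w)$ be the family of independent sets $I$ such that $w=\sum_{i\in I}\mu_ia_i$ with all $\mu_i>0$. These are the supports of the vertices of the dual polyhedron $\{\mu\ge0\mid A^\top\mu=w\}$. For generic $w$, they are all bases. We define
\begin{align*}
\nu(A)&\coloneqq\max\nolimits_{w\in\R^n}|\V(A,w)|,\\
\beta(A)&\coloneqq\text{the number of bases},\\
\iota(A)&\coloneqq\text{the number of independent sets}.
\end{align*}

\paragraph{Optimality conditions.}
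The next lemma lists standard consequences of the theorems of Farkas and Carath\'eodory; see~\cite{Sch,Ma}.

\begin{lemma}\label{lem:opt}
Let $T\subseteq[m]$ and $w\in\R^n$. Within each item, the three conditions are equivalent.
\begin{itemize}
\item[(i)] $w\in\cone(T)$; the set $T$ contains a member of $\V(A,w)$; every $d$ with $A_{(T)}d\le0$ satisfies $w^\top d\le0$.
\item[(ii)] $w\in\inter\cone(T)$; $\rank A_{(T)}=n$ and $w=\sum_{j\in T}\mu_ja_j$ with all $\mu_j>0$; only $d=0$ satisfies $A_{(T)}d\le0$ and $w^\top d\ge0$.
\end{itemize}
A feasible solution of~\eqref{lp} with active set $T$ is optimal if and only if $w(x)\in\cone(T)$, and uniquely optimal if and only if $w(x)\in\inter\cone(T)$.
\end{lemma}

We handle degeneracy by the classical perturbation of Charnes~\cite{Ch}.

\begin{lemma}\label{lem:pert}
Given $A$ and a rational $w$ in its row space, one can compute in polynomial time a vector $\Delta$ such that $w+\Delta$ and $w-\Delta$ are generic and the following hold.
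\begin{itemize}
\item[(i)] Every $I\in\V(A,w)$ is contained in some $J\in\V(A,w+\Delta)$.
\item[(ii)] If $r=n$, then $w\in\inter\cone(T)$ if and only if $T$ contains a member of $\V(A,w+\Delta)$ and a member of $\V(A,w-\Delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a basis $\{j_1,\dots,j_r\}$ and let $\Delta(\varepsilon)\coloneqq\sum_{i=1}^r\varepsilon^ia_{j_i}$. With respect to any basis $J$, each coordinate of $w\pm\Delta(\varepsilon)$ is a non-constant polynomial in $\varepsilon$. By Cramer's rule, its non-zero coefficients have absolute value in $[2^{-s},2^s]$, for a polynomially bounded $s$ that does not depend on $J$. Thus it has no root in $(0,\varepsilon_0]$, where $\varepsilon_0\coloneqq2^{-2s-2}$. For $\varepsilon$ in this interval, the vectors $w\pm\Delta(\varepsilon)$ are therefore generic, and their membership in $\cone(J)$ does not depend on $\varepsilon$. Put $\Delta\coloneqq\Delta(\varepsilon_0)$.

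For (i), consider the LP
\[
\min\Big\{\sum\nolimits_{j\notin I}\mu_j \Bigm| A^\top\mu=w+\Delta,\ \mu\ge0\Big\}.
\]
It is feasible and bounded, so it has a primal and dual feasible basis $J$. By genericity, $J\in\V(A,w+\Delta)$. Letting $\varepsilon\to0$ gives $w\in\cone(J)$, so $J$ remains optimal when the right-hand side is replaced by $w$. The optimal value is then zero. As $I$ is independent, the only optimal solution is the vertex with support $I$. Hence $I\subseteq J$.

For (ii), let $w\in\inter\cone(T)$. For small $\varepsilon$, the generic vectors $w\pm\Delta(\varepsilon)$ lie in $\cone(T)$ and thus in $\cone(J^\pm)$ for bases $J^\pm\subseteq T$. The same then holds for $\varepsilon_0$. Conversely, if $T$ contains such bases, then $w+\Delta$ and $w-\Delta$ are interior points of $\cone(T)$, and so is their midpoint.
\end{proof}

\begin{corollary}\label{cor:generic}
The maximum defining $\nu(A)$ is attained by a generic rational vector whose encoding length is polynomial in $\size A$. In particular, $\nu(A)\le\beta(A)\le\iota(A)$.
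\end{corollary}

\begin{proof}
Let $w_0$ be a maximizer. The condition $\V(A,w)\supseteq\V(A,w_0)$ is a homogeneous system of equations and strict inequalities in $w$, each of polynomial encoding length. It stays solvable if we replace ``$>0$'' by ``$\ge1$''. Hence it has a solution $w$ of polynomial encoding length, regardless of the number of constraints~\cite[Theorem~10.2]{Sch}. In Lemma~\ref{lem:pert}(i), the basis $J$ determines $I$ as the support of the coordinates of $w$. So $w+\Delta$ is a maximizer, too.
\end{proof}

\paragraph{Boolean circuits.}
Circuits consist of negations and binary conjunctions, and their size is not restricted. Exhaustive search decides the satisfiability of a circuit with $t$ inputs in time $O^*(2^t)$. We measure hardness by the number of inputs that a matrix can accommodate.

\begin{definition}\label{def:hard}
A variant is \emph{$t(A)$-hard on every matrix} if there are a polynomial-time algorithm and, for every matrix $A$, an advice string $\alpha_A$ of length polynomial in $\size A$ with the following property. For every circuit $\Gamma$ with at most $t(A)$ inputs, the algorithm turns $(A,\alpha_A,\Gamma)$ into an instance of the variant that has constraint matrix $A$ and is a yes-instance if and only if $\Gamma$ is satisfiable.
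\end{definition}

In all our instances of (InvLFP-S), the parameter $x$ contains a block $z$, and
\begin{equation}\label{eq:frame}
z\in[0,1]^m,\qquad Bx+b=\one-z,\qquad \bar y=0 .
\end{equation}
The target is then feasible, with active set $T(z)\coloneqq\{j\mid z_j=1\}$. We say that such an instance \emph{selects} a set $V\subseteq\{0,1\}^m$ if $V$ is exactly the set of $z$-blocks of its successful parameters. The next lemma shows that only the cardinality of $V$ matters. It combines pairwise independent hashing, as used in~\cite{Si,VV}, with the standard linear encoding of circuits, which also appears in~\cite{BD2}.

\begin{lemma}\label{lem:hash}
There is a randomized polynomial-time algorithm that receives an instance selecting some set $V$ and a circuit $\Gamma$ with $t\le\log|V|$ inputs, and returns an instance with the same forward LP. If $\Gamma$ is unsatisfiable, the result is a no-instance. The algorithm uses polynomially many random bits in $m$. With probability at least $3/4$, these bits lead to a yes-instance for all satisfiable $\Gamma$ with $t$ inputs simultaneously.
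\end{lemma}

\begin{proof}
Choose affine maps $h_1,\dots,h_{t+2}\colon\mathbb F_2^m\to\mathbb F_2^t$ independently and uniformly. Fix $\xi\in\{0,1\}^t$ and $i$, and let $Z$ count the $z\in V$ with $h_i(z)=\xi$. Then $\lambda\coloneqq\E Z=|V|/2^t\ge1$, and pairwise independence gives $\E Z^2\le\lambda+\lambda^2$. Hence
\[
\Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac12 .
\]
By the union bound, the sets $h_i(V)$ cover $\{0,1\}^t$ with probability at least $1-2^t2^{-t-2}=3/4$.

Build a circuit for $\Gamma'(z)\coloneqq\bigvee_i\Gamma(h_i(z))$. For each gate, add a coordinate $g$ to the parameter, which does not enter the forward LP. Add to $X$ the equation $g=1-g'$ for a negation of $g'$, and the inequalities
\[
g\ge0,\qquad g\le g',\qquad g\le g'',\qquad g\ge g'+g''-1
\]
for a conjunction of $g'$ and $g''$. Finally, require the output to be $1$. For binary $z$, these constraints are solvable if and only if $\Gamma'(z)=1$. So the new instance is a yes-instance if and only if $\Gamma$ has a satisfying assignment in $\bigcup_ih_i(V)$.
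\end{proof}

Thus, to prove $t(A)$-hardness, it suffices to exhibit for every $A$ an instance of polynomial size that selects at least $2^{t(A)}$ vectors. The advice consists of this instance and good random bits for $\lfloor t(A)\rfloor$ inputs. Circuits with fewer inputs are padded.

\section{Target solution and fixed objective function}\label{sec:rhs}

We start with the lower bound. Fix $A$ and $c$, and let $w\coloneqq-c$. Call $T\subseteq[m]$ \emph{sufficient} if $w\in\cone(T)$ in the optimistic scenario, or $w\in\inter\cone(T)$ in the pessimistic scenario. Let $\M(A,c)$ be the family of inclusion-minimal sufficient sets. In the optimistic scenario, it equals $\V(A,w)$. By Lemma~\ref{lem:opt}, an instance with $C=0$ is a yes-instance if and only if the linear system
\begin{equation}\label{eq:test}
x\in X,\qquad A\bar y\le Bx+b,\qquad (A\bar y)_j=(Bx+b)_j\quad\forall j\in T
\end{equation}
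is solvable for some $T\in\M(A,c)$.

\begin{theorem}[Arbitrary forward LP]\label{thm:fixed}
In either scenario, given any $A$ and $c$, one can construct in polynomial time an instance with constraint matrix $A$ and fixed objective function $c$ that selects $\{\chi_I\mid I\in\M(A,c)\}$. Hence satisfiability of circuits with at most $\log|\M(A,c)|$ inputs reduces to \textnormal{(InvLFP-S)} with this $A$ and $c$ in randomized polynomial time.
\end{theorem}

\begin{proof}
Optimality of the target forces the active set to be large enough. We use the parameter set to force it to be minimal, by demanding a Farkas certificate for every active constraint. The parameter consists of $z$ as in~\eqref{eq:frame} and vectors $d^1,\dots,d^m\in\R^n$. With a number $M$ chosen below, we impose for every $j\in[m]$
\begin{align}
&a_i^\top d^j\le M(1-z_i)\quad\forall i\ne j &&\text{in both scenarios},\label{eq:sel}\\
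&w^\top d^j\ge z_j &&\text{in the optimistic scenario},\label{eq:selo}\\
&w^\top d^j\ge0,\quad a_j^\top d^j\ge z_j &&\text{in the pessimistic scenario}.\label{eq:selp}
\end{align}

Consider a successful parameter. Then $T(z)$ contains some $I\in\M(A,c)$. Let $j\notin I$. By~\eqref{eq:sel}, we have $A_{(I)}d^j\le0$. In the optimistic scenario, Lemma~\ref{lem:opt}(i) gives $w^\top d^j\le0$, so $z_j=0$ by~\eqref{eq:selo}. In the pessimistic scenario, Lemma~\ref{lem:opt}(ii) and~\eqref{eq:selp} give $d^j=0$ and again $z_j=0$. Hence $z=\chi_I$.

Conversely, let $I\in\M(A,c)$ and $z=\chi_I$. The target is (uniquely) optimal, so we only have to find the vectors $d^j$. For $j\notin I$, take $d^j=0$. For $j\in I$, the set $I\setminus\{j\}$ is not sufficient. In the optimistic scenario, Lemma~\ref{lem:opt}(i) yields a solution of
\[
A_{(I\setminus\{j\})}d\le0,\qquad w^\top d\ge1 .
\]
In the pessimistic scenario, there is $d\ne0$ with $A_{(I\setminus\{j\})}d\le0$ and $w^\top d\ge0$. Since $I$ is sufficient, $a_j^\top d>0$. After scaling, $d$ solves
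\[
A_{(I\setminus\{j\})}d\le0,\qquad w^\top d\ge0,\qquad a_j^\top d\ge1 .
\]
Each of these systems has a solution $d^j$ whose encoding length is bounded by a fixed polynomial in that of $(A,c)$. We can therefore compute in advance a number $M$ that bounds all resulting values $a_i^\top d^j$, whatever $I$ and $j$ are. Then~\eqref{eq:sel} also holds for $i\notin I$. The last claim follows from Lemma~\ref{lem:hash}.
\end{proof}

The hardness result of~\cite{BD1} corresponds to a simple special case. Let $A$ consist of $q$ stacked copies of the $n\times n$ identity matrix and let $c=-\one$. In both scenarios, a minimal sufficient set picks one copy of every unit vector. For $q=2$, the first $n$ entries of $z$ run through $\{0,1\}^n$. No hashing is needed, and we obtain NP-hardness. For general $q$, the vector $z$ names $n$ out of $q$ objects, and a circuit can check that they are distinct and form a satisfying assignment of weight $n$. So (InvLFP-S) is also W[P]-hard in the parameter $n$.

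We now pass from a single LP to all LPs with a given matrix.

\begin{theorem}[RHS]\label{thm:rhs}
For $C=0$, problem \textnormal{(InvLFP-S)} is $\log\nu(A)$-hard on every matrix in both scenarios. It can be decided in time $O^*(\nu(A))$ in the optimistic scenario and in time $O^*(\nu(A)^2)$ in the pessimistic scenario.
\end{theorem}

\begin{proof}
For hardness, let $w=-c$ be the vector from Corollary~\ref{cor:generic}. If $r=n$, then genericity shows that $w\in\cone(T)$ implies $w\in\inter\cone(T)$. Thus $|\M(A,c)|=\nu(A)$ in both scenarios, and Theorem~\ref{thm:fixed} applies.

For the algorithms, let $w=-c$ be arbitrary. If $w$ is not in the row space, we reject. Otherwise we compute $\Delta$ as in Lemma~\ref{lem:pert}. The polyhedra $\{\mu\ge0\mid A^\top\mu=w\pm\Delta\}$ are non-degenerate. Their vertices correspond bijectively to the bases in $\V(A,w\pm\Delta)$, and adjacent vertices differ by one exchange. The vertices and bounded edges of a pointed polyhedron form a connected graph. After finding a first vertex, if there is one, a graph search therefore lists both families in time $O^*(\nu(A))$.

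In the optimistic scenario, we express $w$ in each basis of $\V(A,w+\Delta)$ and keep the supports of the non-negative representations. By Lemma~\ref{lem:pert}(i), this produces $\V(A,w)$, and we test~\eqref{eq:test} for each member. In the pessimistic scenario, we test~\eqref{eq:test} for all $T=J^+\cup J^-$ with $J^\pm\in\V(A,w\pm\Delta)$. This is correct by Lemma~\ref{lem:pert}(ii).
\end{proof}

\section{Target solution and adjustable objective function}\label{sec:joint}

If the objective function also depends on $x$, then every independent set can become the support of a dual solution. To prove a corresponding lower bound, we show that a matrix with many independent sets has large rank or many dual vertices.

This auxiliary statement is of the same type as B\'ar\'any's selection lemma~\cite{Ba}. Its proof uses the scaling of Barthe~\cite{Bar} and Forster~\cite{Fo} and an entropy bound in the style of~\cite{AOV}. Gaussian measure was used to bound vertex numbers from below by Barvinok~\cite{Bv}. We need one fact on determinantal measures~\cite{Ly}. If $v_1,\dots,v_m\in\R^r$ satisfy $\sum_iv_iv_i^\top=\mathrm{Id}$, then the numbers $\det(v_i:i\in J)^2$ form the distribution of a random $r$-set $\mathbf J$, and
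\begin{equation}\label{eq:dpp}
\Pr(i\in\mathbf J)=\|v_i\|^2,\qquad
\Pr(i,j\in\mathbf J)=\|v_i\|^2\|v_j\|^2-(v_i^\top v_j)^2\quad(i\ne j).
\end{equation}

\begin{lemma}\label{lem:count}
Every matrix $A$ of rank $r$ satisfies $\iota(A)\le7^r\nu(A)$.
\end{lemma}

\begin{proof}
We delete zero rows and identify the row space with $\R^r$. Neither $\iota$ nor $\nu$ changes if we scale rows by positive real numbers or apply an invertible linear map to all rows.

Choose an independent set uniformly at random and extend it to a basis by a fixed rule. Let $q_i$ and $p_i$ be the probabilities that $i$ belongs to the independent set and to the basis, respectively. Then $0<q_i\le p_i\le1$ and $\sum_ip_i=r$. A binary variable with mean $q$ has entropy at most $q\ln(e/q)$, and this bound increases on $(0,1]$. Subadditivity of entropy gives
\begin{equation}\label{eq:entropy}
\ln\iota(A)\le r+\eta,\qquad\text{where }\eta\coloneqq\sum\nolimits_ip_i\ln(1/p_i).
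\end{equation}

Next, we scale the rows. Every basis occurs with positive probability above, so $p$ is in the relative interior of the convex hull of the vectors $\chi_J$, where $J$ ranges over the bases. The function
\[
\theta\mapsto\ln\sum\nolimits_J\det(A_{(J)})^2\exp\big(\theta^\top(\chi_J-p)\big)
\]
is therefore coercive on the span of the vectors $\chi_J-p$. It is constant in the orthogonal directions, so it has a minimizer $\theta$. As the gradient vanishes there, a random basis $\mathbf J$ with $\Pr(\mathbf J=J)$ proportional to $\det(A_{(J)})^2\exp(\theta^\top\chi_J)$ satisfies $\Pr(i\in\mathbf J)=p_i$. Put
\[
S\coloneqq\sum\nolimits_ie^{\theta_i}a_ia_i^\top,\qquad
v_i\coloneqq e^{\theta_i/2}S^{-1/2}a_i,\qquad
u_i\coloneqq v_i/\sqrt{p_i}.
\]
Then $\sum_iv_iv_i^\top=\mathrm{Id}$, and $\Pr(\mathbf J=J)=\det(v_i:i\in J)^2$ by the Cauchy--Binet formula. By~\eqref{eq:dpp}, the $u_i$ are unit vectors. We use them as rows from now on. If $U_J$ is the matrix with columns $u_i$, $i\in J$, then Hadamard's inequality gives
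\begin{equation}\label{eq:det}
|\det U_J|\ge(\det U_J)^2=\Pr(\mathbf J=J)\prod\nolimits_{i\in J}p_i^{-1}.
\end{equation}
Moreover, with $g_{ij}\coloneqq u_i^\top u_j$, we obtain from~\eqref{eq:dpp} that
\begin{equation}\label{eq:gram}
\E\sum_{i,j\in\mathbf J,\ i\ne j}g_{ij}
=\sum_{i,j\in[m]}p_ip_j(g_{ij}-g_{ij}^3)
\le\Big\|\sum_ip_iu_i\Big\|^2\le r .
\end{equation}
The first inequality holds since $\sum_{i,j}p_ip_jg_{ij}^3=\|\sum_ip_iu_i^{\otimes3}\|^2\ge0$. The second holds since $(\sum_ip_iu_i^\top\xi)^2\le r\sum_ip_i(u_i^\top\xi)^2=r$ for every unit vector $\xi$.

Finally, let $w$ be a standard Gaussian vector in $\R^r$. Let $\lambda\in\R^r_+$ consist of absolute values of independent standard Gaussians, independent of $\mathbf J$. Its density is $2^r(2\pi)^{-r/2}e^{-\|\lambda\|^2/2}$, and we have $\E\lambda_i^2=1$ and $(\E\lambda_i)^2=2/\pi$. For $\sigma\coloneqq(1+2/\pi)^{-1/2}$, inequality~\eqref{eq:gram} yields
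\begin{equation}\label{eq:moment}
\sigma^2\,\E\|U_{\mathbf J}\lambda\|^2\le\sigma^2\big(r+\tfrac2\pi r\big)=r=\E\|\lambda\|^2 .
\end{equation}
For each basis $J$, the substitution $w=\sigma U_J\lambda$ in the Gaussian integral gives
\[
\Pr\big(w\in\cone(J)\big)=|\det U_J|\,\Big(\frac\sigma2\Big)^r\,
\E\exp\Big(\frac{\|\lambda\|^2-\sigma^2\|U_J\lambda\|^2}2\Big).
\]
Since $w$ is almost surely generic, these probabilities sum to $\E|\V(A,w)|\le\nu(A)$. By~\eqref{eq:det}, Jensen's inequality, and~\eqref{eq:moment},
\[
\nu(A)\ge\Big(\frac\sigma2\Big)^r\,
\E\exp\Big(\sum_{i\in\mathbf J}\ln\frac1{p_i}+\frac{\|\lambda\|^2-\sigma^2\|U_{\mathbf J}\lambda\|^2}2\Big)
\ge\Big(\frac\sigma2\Big)^re^{\eta}.
\]
Together with~\eqref{eq:entropy}, this gives $\iota(A)\le(2e/\sigma)^r\nu(A)$, and $2e/\sigma<6.96$.
\end{proof}

\begin{theorem}[RHS+OF, optimistic scenario]\label{thm:jopt}
The optimistic problem \textnormal{(InvLFP-S)} is $\frac14\log\iota(A)$-hard on every matrix. It can be decided in time $O^*(\iota(A))$.
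\end{theorem}

\begin{proof}
Fix a basis $J$. In~\eqref{eq:frame}, require $z_j=0$ for $j\notin J$ and let $w(x)\coloneqq A^\top z$. The target is optimal if and only if $\sum_{j\in J}z_ja_j\in\cone(T(z))$. Since $T(z)\subseteq J$ and $J$ is independent, this holds if and only if $z$ is binary. So this instance selects $2^r$ vectors. The instance from the proof of Theorem~\ref{thm:rhs} selects $\nu(A)$ vectors. By Lemma~\ref{lem:count}, we have $\iota(A)\le(2^r)^3\nu(A)$, so one of the two numbers is at least $\iota(A)^{1/4}$.

For the algorithm, we list the independent sets by depth-first search. By Lemma~\ref{lem:opt}, it suffices to test for each independent $T$ whether~\eqref{eq:test} is solvable together with
\begin{equation}\label{eq:dual}
w(x)=\sum\nolimits_{j\in T}\mu_ja_j,\qquad\mu\ge0 .
\end{equation}
This is a linear system in $x$ and $\mu$.
\end{proof}

Unique optimality requires an active set of full rank. In the pessimistic scenario, bases therefore take the place of independent sets.

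\begin{theorem}[RHS+OF, pessimistic scenario]\label{thm:jpess}
The pessimistic problem \textnormal{(InvLFP-S)} is $\log\beta(A)$-hard on every matrix. It can be decided in time $O^*(\beta(A)^2)$.
\end{theorem}

\begin{proof}
In~\eqref{eq:frame}, require $\one^\top z=n$ and let $w(x)\coloneqq A^\top z$. For a successful parameter, $T(z)$ contains a basis $J$, which forces $z=\chi_J$. Conversely, $z=\chi_J$ gives $w(x)=\sum_{j\in J}a_j\in\inter\cone(J)$ for every basis $J$. So the instance selects $\beta(A)$ vectors.

For the algorithm, we list the bases by searching the basis exchange graph, which is connected. For each union $T$ of two bases, not necessarily distinct, we test whether~\eqref{eq:test} and~\eqref{eq:dual} have a solution with all $\mu_j>0$. This amounts to maximizing $\min_j\mu_j$, which is an LP. By Lemma~\ref{lem:opt}, every such solution gives a successful parameter.

Conversely, let $x$ be successful, with active set $T'$. Since $w(x)\in\inter\cone(T')$, there is a vector $\Delta$ such that $w(x)\pm\Delta$ are generic points of $\cone(T')$. They are strictly positive combinations of bases $J^\pm\subseteq T'$. Averaging the two combinations shows that $T=J^+\cup J^-$ passes the test.
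\end{proof}

\section{Classes of constraint matrices}\label{sec:classes}

Let $\K$ be any set of non-zero rational matrices, of full column rank in the pessimistic variants. A variant is \emph{tractable on $\K$} if some polynomial-time algorithm is correct on all instances with $A\in\K$. A function $\kappa$ is \emph{polynomially bounded on $\K$} if there is $q$ with $\kappa(A)\le\size A^q$ for all $A\in\K$. We do not assume that $\K$ is decidable or closed under any operation. Our hypothesis states that circuit satisfiability needs exponentially long advice.

\begin{hypothesis}
For every polynomial-time algorithm $\mathsf S$, there is $\varepsilon>0$ such that the following holds for all sufficiently large $t$. There is no string $\alpha$ of length at most $2^{\varepsilon t}$ for which $\mathsf S(\alpha,\Gamma)$ decides the satisfiability of every circuit $\Gamma$ with $t$ inputs.
\end{hypothesis}

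This is a non-uniform, almost-everywhere form of the assumption that circuit satisfiability has no $O^*(2^{o(t)})$ algorithm. With an effective $o(t)$, the latter is equivalent to $\mathrm{FPT}\ne\mathrm{W[P]}$; see~\cite{ADF,FG}. We do not assume the Exponential Time Hypothesis. The subexponential algorithms announced in 2026 concern formulas of bounded clause width and are not known to imply even $\mathrm{FPT}=\mathrm{W[1]}$; see~\cite{Ku,Mo}.

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix a variant of \textnormal{(InvLFP-S)} and let
\[
\kappa\coloneqq\begin{cases}
\nu&\text{for RHS, in both scenarios},\\
\iota&\text{for RHS+OF, in the optimistic scenario},\\
\beta&\text{for RHS+OF, in the pessimistic scenario}.
\end{cases}
\]
If \textnormal{(H)} holds, then the variant is tractable on a class $\K$ if and only if $\kappa$ is polynomially bounded on $\K$. If \textnormal{(H)} fails, then this equivalence fails for some class.
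\end{theorem}

\begin{proof}
If $\kappa$ is polynomially bounded, then the algorithms of Theorems~\ref{thm:rhs}, \ref{thm:jopt}, and~\ref{thm:jpess} run in polynomial time.

Suppose that the variant is tractable on $\K$, but that for every $q\ge1$ there is $A_q\in\K$ with $\kappa(A_q)>\size{A_q}^q$. Then $t_q\coloneqq\lfloor\frac14\log\kappa(A_q)\rfloor$ tends to infinity. By the same three theorems, the variant is $\frac14\log\kappa(A)$-hard on every matrix. Let $\mathsf S$ be the reduction followed by the algorithm for $\K$. With the advice $(A_q,\alpha_{A_q})$, it decides all circuits with $t_q$ inputs. For some constant $s$, this advice has length at most
\[
\size{A_q}^s\le\kappa(A_q)^{s/q}\le2^{4s(t_q+1)/q}.
\]
For every $\varepsilon>0$, this is at most $2^{\varepsilon t_q}$ once $q$ is large. So (H) fails.

Now suppose that (H) fails for an algorithm $\mathsf S$. Then there are numbers $2\le t_1<t_2<\cdots$ and valid advice strings $\alpha_q$ for $t_q$ inputs of length at most $2^{t_q/q}$. Let $N_q$ be a positive integer whose binary expansion encodes $(t_q,\alpha_q)$, and let $n_q\coloneqq\lfloor t_q/2\rfloor$. Let $A_q$ consist of two stacked copies of the $n_q\times n_q$ identity matrix, multiplied by $N_q$. Then $\kappa(A_q)\ge\nu(A_q)=2^{n_q}$, whereas $\size{A_q}=2^{o(t_q)}$. Hence $\kappa$ is not polynomially bounded on $\K\coloneqq\{A_q\mid q\ge1\}$.

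Nevertheless, the variant is tractable on $\K$. By Lemma~\ref{lem:opt}, an instance is a yes-instance if and only if~\eqref{eq:test} and~\eqref{eq:dual} are jointly solvable for some $T\subseteq[m]$, where the pessimistic scenario also demands $\rank A_{(T)}=n$ and $\mu>0$. For a given $T$, this can be tested in polynomial time. Since $m\le t_q$, we can convert the test in polynomial time into a circuit with $t_q$ inputs. We read $t_q$ and $\alpha_q$ off the matrix and apply $\mathsf S$ to this circuit.
\end{proof}

The three criteria are different. For box constraints, the rows are the unit vectors and their negatives, so $\nu=1$, $\beta=2^n$, and $\iota=3^n$. Here both RHS variants are tractable and both RHS+OF variants are hard. For upper bounds alone, $\nu=\beta=1$ and $\iota=2^n$. Then only the optimistic RHS+OF variant is hard.

Since Lemma~\ref{lem:hash} loses nothing in the exponent, we also obtain sharp worst-case running times. Let $\varphi\coloneqq(1+\sqrt5)/2$.

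\begin{corollary}[Running times]\label{cor:times}
The optimistic RHS variant can be decided in time $O^*(\varphi^m)$. If the base $\varphi$ could be decreased, or the exponent of $\nu$, $\iota$, or $\beta$ in any of the four running times in Theorems~\ref{thm:rhs}, \ref{thm:jopt}, and~\ref{thm:jpess}, then circuit satisfiability would have a randomized $O^*((2-\delta)^t)$ algorithm for some $\delta>0$.
\end{corollary}

\begin{proof}
By the upper bound theorem~\cite{Mc}, a polytope of dimension $d\ge1$ with $N$ facets has at most
\[
\binom{N-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{N-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}
\]
vertices, with equality for polars of cyclic polytopes. Each summand is at most the Fibonacci number $\sum_j\binom{N-j}{j}=\Theta(\varphi^N)$. A dual polyhedron can be truncated by one inequality without losing a vertex. Taking $N\le m+1$ gives $\nu(A)=O(\varphi^m)$, and Theorem~\ref{thm:rhs} yields the first claim.

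For large $m$, choose $j$ to maximize $\binom{m-j}j$. The polar of a cyclic polytope of dimension $2j$ with $m$ vertices has $\Omega(\varphi^m/m)$ vertices. In terms of its slack variables, it has the form $\{\mu\ge0\mid A^\top\mu=-c\}$, where $A$ has $m$ rows and $(A,c)$ can be computed in polynomial time. Thus Theorem~\ref{thm:fixed} handles $t$ inputs with $m=t/\log\varphi+O(\log t)$ rows. This proves the claim on the base.

For the exponents, let $A$ contain $q\ge2$ copies of each unit vector of $\R^n$ and of its negative. Then $\nu(A)=q^n$ and $\beta(A)=(2q)^n$. In the optimistic scenario, $|\M(A,-\one)|=\nu(A)$. In the pessimistic scenario,
\[
|\M(A,0)|=q^{2n}=\nu(A)^2=\beta(A)^{2\log q/\log(2q)} .
\]
Theorem~\ref{thm:fixed} with a large constant $q$ now settles the three running times involving $\nu$ and $\beta$. Finally, for the identity matrix, the first instance in the proof of Theorem~\ref{thm:jopt} selects $\iota(A)$ vectors.
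\end{proof}

\section{Polyhedral target set}\label{sec:poly}

In the optimistic scenario, larger target sets do not change the classification. The same holds for the decision version of optimistic bilevel linear programming. It asks whether a given polyhedron $Z$ contains a pair $(x,y)$ such that $y$ is optimal for~\eqref{lp}, where $C=0$. The polyhedron $Z$ collects the upper-level constraints and a bound on the upper-level objective.

\begin{theorem}[Target polyhedron, optimistic scenario]\label{thm:poly}
For a polyhedral target set, the optimistic problem \textnormal{(InvLFP)} can be decided in time $O^*(\iota(A))$, and in time $O^*(\nu(A))$ if $C=0$. Optimistic bilevel linear programs can be decided in time $O^*(\nu(A))$, and hence in time $O^*(\varphi^m)$. Under \textnormal{(H)}, each of these problems is tractable on a class $\K$ if and only if the respective function $\iota$ or $\nu$ is polynomially bounded on $\K$.
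\end{theorem}

\begin{proof}
In the optimistic algorithms of Theorems~\ref{thm:rhs} and~\ref{thm:jopt}, the enumerated sets do not depend on the target. In~\eqref{eq:test}, we may thus replace $\bar y$ by a variable $y$ and add $y\in Y$ or $(x,y)\in Z$. The systems remain linear, and Lemma~\ref{lem:opt} again gives correctness. Each problem contains the corresponding variant of (InvLFP-S), so the last claim follows from Theorem~\ref{thm:dich}.
\end{proof}

We close with partial target solutions for the LP in standard form
\[
\min\,\{(Cx+c)^\top y\mid Ay=Bx+b,\ y\ge0\}.
\]
Let $Y=\{\bar y\}\times\R^\ell$, let $L$ be the set of the $\ell$ free indices, and let $G$ be the matrix whose rows are the columns of $A$ indexed by $L$. No rank assumption is made here. Note that $\iota(G)\le\min\{2^\ell,(\ell+1)^{\rank G}\}$.

\begin{theorem}[Partial target solution, standard form]\label{thm:partial}
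In this setting, \textnormal{(InvLFP)} can be decided in time $O^*(\iota(G))$ in both scenarios. Under \textnormal{(H)}, the optimistic problem restricted to $G\in\K$ is tractable if and only if $\iota$ is polynomially bounded on $\K$.
\end{theorem}

\begin{proof}
Let $P\coloneqq\{i\notin L\mid\bar y_i>0\}$, and write $\rho\coloneqq Cx+c-A^\top\mu$ for the reduced costs. For each $I\subseteq L$ with linearly independent columns, let $Q_I$ be the polyhedron of all $(x,y,\mu)$ with
\begin{gather*}
x\in X,\qquad y\in Y,\qquad Ay=Bx+b,\qquad y\ge0,\qquad\rho\ge0,\\
y_{L\setminus I}=0,\qquad\rho_{P\cup I}=0 .
\end{gather*}
At every point of $Q_I$, the solution $y$ is optimal by complementary slackness. Conversely, let $y\in Y$ and $\mu$ be primal and dual optimal for some $x\in X$. By Carath\'eodory's theorem, we can replace $y_L$ by a non-negative vector whose support $I$ is independent and contained in that of $y_L$, without changing $Ay$. The resulting $y'$ satisfies $(x,y',\mu)\in Q_I$. So the optimistic answer is yes if and only if some $Q_I$ is non-empty.

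In the pessimistic scenario, for each non-empty $Q_I$ we compute by linear programming the set $S_I$ of indices $i$ such that $\rho_i=0$ on all of $Q_I$. We accept if, for some such $I$,
\begin{equation}\label{eq:kernel}
\text{every $d$ with $Ad=0$ and support in $S_I$ vanishes outside $L$.}
\end{equation}
Suppose that we accept. By convexity, $Q_I$ has a point $(x,y,\mu)$ with $\rho_i>0$ for all $i\notin S_I$. For this $x$, all optimal solutions are supported in $S_I$. By~\eqref{eq:kernel}, they agree with $y$ outside $L$, so they lie in $Y$.

Conversely, let $x$ be successful. By strict complementarity~\cite{GT}, there is an optimal pair $(y,\mu)$ such that the support $S$ of $y$ equals $\{i\mid\rho_i=0\}$. If $Ad=0$ and $d$ is supported in $S$, then $y+\varepsilon d$ is optimal for small $\varepsilon>0$. Both points lie in $Y$, so $d$ vanishes outside $L$. The set $I$ obtained from $(x,y,\mu)$ as above has $S_I\subseteq S$ and thus satisfies~\eqref{eq:kernel}.

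For the lower bound, take an optimistic instance of (InvLFP-S) in natural form with constraint matrix $G$. Let $s(x)$ be the slack vector of its target and $-w(x)$ its objective vector. Consider
\[
\min\,\{s(x)^\top v\mid u+G^\top v=\one+w(x),\ u\ge0,\ v\ge0\}
\]
with the partial target $u=\one$ and free variables $v$. For a solution with $u=\one$, complementary slackness forces the dual solution to be zero. So $(\one,v)$ is optimal if and only if $v\ge0$, $G^\top v=w(x)$, $s(x)\ge0$, and $s(x)^\top v=0$. By Lemma~\ref{lem:opt}, such a $v$ exists exactly if $x$ is successful for the given instance. Now apply Theorem~\ref{thm:dich}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The hardness of inverse linear feasibility does not depend on a particular gadget in the forward LP. Whenever there are many minimal ways to certify optimality, the parameter set can use them to encode circuit satisfiability. The tractable classes of matrices are therefore described by counting alone. Table~\ref{tab} lists the bounds.

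\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
Target set & Param. & Scen. & Time & Circuit inputs & Reference\\
\midrule
Singleton & RHS & opt. & $O^*(\nu)$ & $\log\nu$ & Th.~\ref{thm:rhs}\\
 & RHS & pess. & $O^*(\nu^2)$ & $\log\nu$ & Th.~\ref{thm:rhs}\\
 & RHS+OF & opt. & $O^*(\iota)$ & $\frac14\log\iota$ & Th.~\ref{thm:jopt}\\
 & RHS+OF & pess. & $O^*(\beta^2)$ & $\log\beta$ & Th.~\ref{thm:jpess}\\
\midrule
Polyhedron & RHS & opt. & $O^*(\nu)$ & $\log\nu$ & Th.~\ref{thm:rhs}, \ref{thm:poly}\\
 & RHS+OF & opt. & $O^*(\iota)$ & $\frac14\log\iota$ & Th.~\ref{thm:jopt}, \ref{thm:poly}\\
\bottomrule
\end{tabular}
\caption{Bounds for LPs in natural form. The fifth column gives the hardness on every matrix, in the sense of Definition~\ref{def:hard}.}\label{tab}
\end{table}

For the optimistic RHS variant, the upper and lower bounds match on every matrix. For the other three variants, they match on the worst matrices, but on a general matrix they differ by a constant factor in the exponent. We have not closed this gap. Also open is a classification for polyhedral target sets in the pessimistic scenario, and in the case where only the objective function is adjustable.

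\end{document}
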